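# SUPERLINEAR CONVERGENCE OF LINE SEARCH METHODS FOR $l_p$ PROBLEMS WITH ZERO RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $1<p<2$ and a residual vanishes at the solution of $\min_x\|A^Tx-b\|_p^p$, the Hessian is unbounded near the solution, and Newton's method with a line search has been expected to converge only linearly. This paper shows that the line search itself can restore superlinear convergence, with no nondegeneracy assumption. Trying the unit step and falling back on the step $p-1$ gives R-order at least $\rho$, where $1/\ln\rho=1/\ln2+1/\ln(3-p)$, provided the Armijo constant exceeds an explicit threshold. The threshold is no restriction when $p\le3/2$, and neither it nor $\rho$ can be improved. With an exact line search and $4/3<p<2$, either the objective values converge Q-superlinearly or the iterates zigzag at a linear rate that depends only on $p$. The zigzag occurs for a vanishing fraction of the starting points in a small level set. For $p<5/4$ this dichotomy can fail. For all $1<p<2$, both methods converge globally as long as no iterate has an exactly zero residual.

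**Key words.** discrete estimation, IRLS method, Newton method, line search, zero residuals, order of convergence

**AMS subject classifications.** 65K05, 65K10, 90C25

## 1. Introduction.

We consider the estimation problem
$$\min_{x\in\Re^n}\ \psi(x)=\frac1p\sum_{i=1}^m|r_i|^p,\qquad r=A^Tx-b, \tag{1.1}$$
where $1<p<2$ and $A=[a_1,\dots,a_m]\in\Re^{n\times m}$ has rank $n$ and nonzero columns. The solution $x^*$ is unique. If some residual is zero at $x^*$, then $\nabla\psi$ is not Lipschitz continuous there, and the usual theory of Newton's method does not apply.

The classical method for (1.1) is iteratively reweighted least squares (IRLS). It moves along the Newton direction with the fixed step size $p-1$ and converges linearly with constant $2-p$ [11], [16], [17]. Li [10] added a line search, obtaining the method IRLSL, and proposed a second method, GNCS, that also uses multipliers. Her global convergence theorem assumes that the columns belonging to zero residuals at the limit are linearly independent. Her superlinear convergence results assume that there are no zero residuals at the solution, and she states that superlinear convergence is not expected otherwise. Yet planting zero residuals had little effect on her iteration counts [10, Table 2].

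Zero residuals have long been regarded as the weak point of this approach (see, e.g., [6]), and the usual remedies change the direction. One may apply Newton's method to the dual problem, whose reduced Hessian at the solution is nonsingular exactly under the independence assumption above. One may also smooth the objective [3] or transform the equations before linearizing them [4]. The complexity bounds in [1], [3], [5] describe linear convergence. The superlinear rate for IRLS in [12] concerns $p<1$, and the analysis of degenerate solutions in [9] weakens Lipschitz continuity of the Hessian to Hölder continuity, which fails here. We know of no superlinear convergence theorem for the unmodified Newton direction of (1.1) that covers arbitrary zero residuals.

In this paper we keep the direction and ask what a line search does when residuals vanish at the solution. The answer rests on a splitting of the error into two parts (§4). The step $p-1$ nearly removes one part and the unit step nearly removes the other. We show that a line search can detect which part dominates without being told which residuals vanish.

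The methods are described in §2. In §3 we remove the independence assumption from the global convergence theorem of [10]. In §5 we find the threshold for superlinear convergence, and the exact worst-case order, of an Armijo choice between the two step sizes. The exact line search is studied in §6.

Two older ideas are related to ours. Scaling the Newton step by the multiplicity of a root is classical, and prescribed combinations of ordinary and lengthened steps accelerate Newton's method when the Jacobian is singular [7], [8]. Here the Jacobian is unbounded, and the combination is produced by the line search. Our reduction of the exact line search to a map on normalized errors follows Akaike's analysis of steepest descent [2]. In that setting zigzagging is the typical behavior, whereas here it is repelling.

We use the notation
$$\beta=p-1,\qquad \gamma=2-p,\qquad \theta=3-p,\qquad q=p/\beta,\qquad \sigma=\gamma/\beta,$$
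and $F=\psi(x)-\psi(x^*)$. Iterates are written $x^k$, scalars at $x^k$ carry the subscript $k$, and a superscript $+$ refers to the next iterate. Positive constants $c,C$ may change from line to line. They may depend on the problem and the method, and in statements about one sequence on its starting point, but never on $k$. We write $f\asymp g$ if $cg\le f\le Cg$. "Near $x^*$" means in a sufficiently small level set of $\psi$, and $o(\cdot)$ refers to $x\to x^*$. Sequences that reach $x^*$ in finitely many steps are left out of the discussion.

## 2. IRLS methods with a line search.

At a point with no zero residual, let
$$d=-\bigl(\beta A\,\mathrm{diag}(|r|^{-\gamma})A^T\bigr)^{-1}\nabla\psi(x),\qquad \delta=-\nabla\psi(x)^Td.$$
Thus $d$ is the Newton direction. The IRLS iterate $x+\beta d$ minimizes $\sum_i|r_i(x)|^{-\gamma}r_i(y)^2$ over $y$. Concavity of $t^{p/2}$ gives the standard bound [11]
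$$\psi(x+y)\le\psi(x)+\nabla\psi(x)^Ty+\tfrac12\sum_i|r_i|^{-\gamma}(a_i^Ty)^2,$$
and hence
$$\psi(x+\beta d)\le\psi(x)-\tfrac12\beta\delta. \tag{2.1}$$

If $r_i(x)=0$, we define $d$ by replacing the $i$th term of the least-squares problem with the constraint $r_i(y)=0$. This makes $d$ continuous on $\Re^n$. Indeed, let $x^j\to x$. The least-squares minima at $x^j$ are at most $p\psi(x^j)$, so the minimizers are bounded and their limit points are feasible for the problem at $x$. Comparison with any fixed feasible point shows that these limit points are optimal. In particular, (2.1) holds everywhere.

Figure 1 defines the two methods to be analyzed. Each solves one weighted least-squares problem per iteration.

> *Given $x^0$ and, for IRLS2, a constant $0<\mu<1/2$*
>
> **Step 1** Compute $d^k$ and $\delta_k$.
>
> **Step 2** (IRLS2) Set $\alpha_k=1$ if $\psi(x^k+d^k)\le\psi(x^k)-\mu\delta_k$, and $\alpha_k=p-1$ otherwise.
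>
> (IRLSE) Let $\alpha_k$ minimize $\psi(x^k+\alpha d^k)$.
>
> **Step 3** Set $x^{k+1}=x^k+\alpha_kd^k$ and repeat.

FIG. 1. *The* IRLS2 *and* IRLSE *algorithms.*

IRLS2 is essentially IRLSL without its first trial step. Call a step size at which a residual vanishes a *breakpoint*. IRLSL first tries the smallest breakpoint in a fixed interval $[\beta,\rho_B]$ at which the slope is nonnegative, then $1$, and then $\beta$. It accepts the first trial step $\omega$ that decreases $\psi$ by at least $\mu\omega\delta$. If $\omega$ is a breakpoint, the step taken is $\alpha_\sharp+\tau_k(\omega-\alpha_\sharp)$, where $\alpha_\sharp$ is the preceding breakpoint, or zero if there is none. The factor $\tau_k<1$ is bounded away from zero, and $1-\tau_k\asymp\|\nabla\psi(x^k)\|$ near $x^*$.

## 3. Global convergence.

We treat a class of methods at once. The proof uses the theorem of Stewart [13] and Todd [14]: for a fixed matrix of full column rank and a fixed right-hand side, the weighted least-squares solutions are bounded uniformly over all positive diagonal weights. A bound of this kind is used in a similar way by Tseng and Luo [15] for affine scaling.

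THEOREM 3.1. *Let $x^{k+1}=x^k+\alpha_kd^k$, where $d^k=-M_k^{-1}\nabla\psi(x^k)$, $M_k=AW_kA^T$, and $W_k$ is diagonal. Put $\delta_k=-\nabla\psi(x^k)^Td^k$. Assume that no iterate has a zero residual and that*
$$(W_k)_{ii}\asymp|r_i^k|^{-\gamma},\qquad \alpha_k\ge c,\qquad \psi(x^{k+1})\le\psi(x^k)-c\delta_k.$$
*Assume also that the step sizes are bounded or are exact. Then $x^k\to x^*$.*

*Proof.* The iterates are bounded and $\delta_k\to0$. Moreover $x^{k+1}-x^k\to0$. For bounded step sizes this follows from $\delta_k\ge c\|d^k\|^2$, and for exact ones from the strong convexity of $\psi$ on bounded sets.

Let $\bar x$ be a limit point, and let $a_i^Ty=0$ whenever $r_i(\bar x)=0$. Along a subsequence converging to $\bar x$,
$$(\nabla\psi(x^k)^Ty)^2\le\delta_k\,y^TM_ky\to0.$$
Hence $\bar x$ is the minimizer of $\psi$ on the affine set where its zero residuals vanish. There are finitely many such points, so the whole sequence converges to one of them, $\bar x$.

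Suppose $f=-\nabla\psi(\bar x)\ne0$. Let $y^k=M_k^{-1}f$ and $\kappa_k=f^Ty^k$. Then $y^k/\kappa_k$ solves the weighted least-squares problem
$$\min\{y^TM_ky:\ f^Ty=1\}=1/\kappa_k. \tag{3.1}$$
The theorem quoted above gives $\|y^k\|\le C\kappa_k$. With $t_k=f^T(\bar x-x^k)$ we obtain, for large $k$,
$$t_k-t_{k+1}=\alpha_k\bigl(\kappa_k+(\nabla\psi(\bar x)-\nabla\psi(x^k))^Ty^k\bigr)\ge c\kappa_k. \tag{3.2}$$
Thus $t_k$ eventually decreases strictly to zero, and in particular is positive.

Let $I_k=\{i:|r_i^k|<\varepsilon t_k\}$. For large $k$, we have $r_i^k=a_i^T(x^k-\bar x)$ for $i\in I_k$. If $f$ were a combination of these $a_i$, we would have $t_k\le C\varepsilon t_k$, where $C$ is independent of $k$ and $\varepsilon$ because there are finitely many index sets. Fix $\varepsilon<1/C$. Then there is a vector $y$, taken from a fixed finite list, with $f^Ty=1$ and $a_i^Ty=0$ for $i\in I_k$.

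Using this $y$ in (3.1) gives $\kappa_k\ge ct_k^\gamma$. Now (3.2) implies $t_k\ge ct_k^\gamma$, which is impossible since $\gamma<1$ and $t_k\to0$. □

By (2.1), the theorem applies to IRLS and IRLS2. It applies to IRLSE because (2.1) and convexity force $\alpha_k\ge\beta/2$. By Lemmas 2.1, 3.1, and 3.2 of [10], which bound the decrease, the weights, and the fallback step, it also applies to IRLSL and GNCS with $0<\mu\le1/2$. The independence assumption in [10, Thm. 4.3] is therefore not needed for the convergence of $x^k$.

## 4. The Newton direction near the solution.

Let $\mathcal Z=\{i:r_i(x^*)=0\}$, and let $\ell$ be the rank of $\{a_i:i\in\mathcal Z\}$. Write $\psi=h+s$, where $h$ collects the terms with $i\in\mathcal Z$. The function $s$ is analytic near $x^*$, and $\nabla s(x^*)=0$.

Since $A$ has rank $n$, the matrix $S=\nabla^2s(x^*)$ is positive definite on the subspace $\{y:a_i^Ty=0,\ i\in\mathcal Z\}$. Take $S$-orthonormal coordinates $v\in\Re^{n-\ell}$ on this subspace, and coordinates $u\in\Re^\ell$ on its $S$-orthogonal complement. The Newton direction is affine invariant, so we may write $x=(u,v)$, $x^*=0$, and
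$$F=\tfrac1p\|u\|^p+\tfrac12\|v\|^2+\tfrac12u^TBu+R(x).$$
Here $R$ is analytic and $O(\|x\|^3)$, the norm of $v$ is Euclidean, and the norm of $u$ is $(\sum_{i\in\mathcal Z}|r_i|^p)^{1/p}$. Set
$$U=\|u\|^p,\qquad V=\|v\|^2,\qquad E=U+V,\qquad L=\ln(1/E).$$
Then
$$\nabla_u\psi=\nabla h(u)+O(\|u\|+V),\qquad \nabla_v\psi=v+O(\|u\|^2+V). \tag{4.1}$$
The map $\nabla h$ is continuous, odd, and homogeneous of degree $\beta$. It satisfies
$$\nabla h(u)^Tu=U,\qquad |\nabla h(u)^Ty|\le\|u\|^\beta\|y\|. \tag{4.2}$$

LEMMA 4.1. *Near $x^*$ we have $d_u=-u/\beta+e_u$ and $d_v=-v+e_v$, where*
$$\|e_u\|\le C\|u\|^\gamma(\|u\|+V),\qquad \|e_v\|\le C(\|u\|^2+V).$$
*In particular, $e_u=o(\|u\|)$ if $U\ge V^2$.*

*Proof.* By continuity we may assume that no residual is zero at $x$. Euler's identity $\nabla^2h(u)u=\beta\nabla h(u)$ gives
$$\nabla^2\psi(x)\,e=-\nabla s(x)+\nabla^2s(x)(u/\beta,\,v)=(\sigma Bu,\,0)+O(\|x\|^2).$$
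The $vv$ block of the Hessian is $I+O(\|x\|)$, and the mixed blocks are $O(\|x\|)$. Eliminating $e_v$ yields
$$(\nabla^2h(u)+O(1))\,e_u=\sigma Bu+O(\|u\|^2+V). \tag{4.3}$$
Since $|r_i|\le\|u\|$ for $i\in\mathcal Z$, the eigenvalues of $\nabla^2h(u)$ are at least $c\|u\|^{-\gamma}$. This proves the first bound, and back substitution proves the second. Finally, $U\ge V^2$ implies $V\le\|u\|^{p/2}=o(\|u\|^\beta)$. □

In one case (4.3) also gives a lower bound:
$$\|e_u\|\asymp\|u\|^\theta\qquad\text{if }\ell=1,\ B>0,\ V\le CU. \tag{4.4}$$

LEMMA 4.2. *Let $x$ be near $x^*$ and $x^+=x+\alpha d$. Then*
$$U^+\le C(U+V^2),\qquad V^+\le CE^2\qquad\text{if }\alpha=1, \tag{4.5}$$
$$U^+\le CE^\theta,\qquad V^+\le C(V+U^2)\qquad\text{if }\alpha=\beta. \tag{4.6}$$
*Moreover, up to errors $O(E^{1+\gamma/2})$ that are uniform for $0\le\alpha\le2$,*
$$U^+=U|1-\alpha/\beta|^p,\quad V^+=V(1-\alpha)^2,\quad F=\frac Up+\frac V2,\quad \delta=\frac U\beta+V. \tag{4.7}$$

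*Proof.* We have $u^+=(1-\alpha/\beta)u+\alpha e_u$ and $v^+=(1-\alpha)v+\alpha e_v$. By Lemma 4.1,
$$\|e_u\|^p\le C(U^\theta+U^\gamma V^p)\le CE^\theta,\qquad \|e_v\|\le CE.$$
Young's inequality gives $U^\gamma V^p\le U+V^q$, and $q>2$. These bounds prove (4.5) and (4.6). Together with (4.1) and (4.2), they show that each error in (4.7) is $O(E^{2/p}+E^{3/2})$, and both exponents exceed $1+\gamma/2$. □

Thus $F\asymp E\asymp\delta$. By (2.1), both methods in Fig. 1 satisfy $F^+\le(1-c)F$ near $x^*$. They therefore converge from every starting point near $x^*$, even if a zero residual is encountered.

## 5. Convergence with two step sizes.

Define $\mu_p$ and $\rho$ by
$$\mu_p=\frac{p-1}{p}\left(1-\Bigl(\frac{2-p}{p-1}\Bigr)^p\right),\qquad \frac1{\ln\rho}=\frac1{\ln2}+\frac1{\ln(3-p)}.$$
We always have $\mu_p<1/2$, and $\mu_p\le0$ exactly when $p\le3/2$. The order $\rho$ is about $1.29$ at $p=3/2$ and tends to $\sqrt2$ as $p\to1$.

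By (4.7), the quantity whose sign IRLS2 tests is
$$\psi(x+d)-\psi(x)+\mu\delta=\frac{\mu-\mu_p}{\beta}\,U-\Bigl(\frac12-\mu\Bigr)V+o(E). \tag{5.1}$$
When $\mu>\mu_p$, the test therefore compares the two parts of the error.

THEOREM 5.1. *Let $\max(0,\mu_p)<\mu<1/2$. Every* IRLS2 *sequence that converges to $x^*$ satisfies, for large $k$,*
$$F_{k+2}\le CF_k^{3-p},\qquad \|x^k-x^*\|\le\exp(-c\rho^k).$$

*Proof.* By (5.1), a unit step near $x^*$ is taken only if $U\le CV$, and a step $\beta$ only if $V\le CU$. Let
$$X=U+V^\theta,\qquad Y=V+U^2.$$
Both lie between $cE^2$ and $E$, and $E\le X+Y$. From (4.5) and (4.6),
$$\begin{aligned}X^+&\le CX,&Y^+&\le CY^2&&\text{after a unit step},\\ X^+&\le CX^\theta,&Y^+&\le CY&&\text{after a step }\beta.\end{aligned} \tag{5.2}$$

If $\alpha_k\ne\alpha_{k+1}$, then (5.2) gives $E_{k+2}\le CE_k^\theta$. If both steps equal $1$, then $E_{k+1}\le CV_{k+1}\le CE_k^2$. If both equal $\beta$, then $E_{k+1}\le CU_{k+1}\le CE_k^\theta$. Since $F_k$ decreases, the first assertion follows.

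For the second assertion, let
$$\Phi=\log_\theta\ln(1/X)+\log_2\ln(1/Y)=\log_\rho L+O(1).$$
In either case of (5.2), $\Phi_{k+1}\ge\Phi_k+1-C/L_k$. The increments are eventually at least $1/2$, so $L_k$ grows geometrically and $\sum1/L_k<\infty$. Hence $\Phi_k\ge k-C$, that is, $L_k\ge c\rho^k$. Finally, $\|x-x^*\|^2\le CE$. □

The next two results show that the threshold and the order are sharp. We do not treat the borderline value $\mu=\mu_p$.

THEOREM 5.2. *Let $0<\mu<\mu_p$ and $\ell\ge1$. If $x^0\neq x^*$ is near $x^*$ and $V_0\le U_0$, then* IRLS2 *gives $F_{k+1}/F_k\to\sigma^p>0$.*

*Proof.* By (5.1), the unit step is always accepted. If $V\le U$, Lemma 4.2 gives $U^+=(\sigma^p+o(1))U$ and $V^+=O(U^2)$. So $V\le U$ persists and $V_k/U_k\to0$. □

THEOREM 5.3. *For each $1<p<2$ there is a problem with $n=2$ and $\ell=1$ that has the following property. For any finite set of positive step sizes, every sequence of steps along the Newton direction that uses only these sizes, stays near $x^*$, and has $u^0v^0\ne0$ satisfies*
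$$\|x^k-x^*\|\ge\exp(-C(k+1)\rho^k).$$

*Proof.* Let $g(t)=|t|^p+|2t-2|^p$. Its minimizer $\bar t\in(0,1)$ satisfies $\bar t^{\,\beta}=2^p(1-\bar t)^\beta$. Therefore $\bar t\ne1/2$ and
$$g'''(\bar t)=-p\beta\gamma\,\bar t^{\,\beta}\bigl(\bar t^{-2}-(1-\bar t)^{-2}\bigr)\ne0.$$
Take $p\psi=|x_1|^p+|x_1-1|^p+|x_1+1|^p+g(x_2)$.

The Newton direction decouples. By (4.4) applied to the first variable, $|u^+|\ge c|u|^\theta$ if $\alpha=\beta$, while $|u^+|\ge c|u|$ for the other step sizes. Since $g'''(\bar t)\neq0$, we have $|v^+|\ge c|v|^2$ if $\alpha=1$, while $|v^+|\ge c|v|$ otherwise.

Suppose that $i$ of the first $k$ steps equal $\beta$ and $j$ equal $1$. Then
$$-\ln|u^k|\le C(k+1)\theta^i,\qquad -\ln|v^k|\le C(k+1)2^j.$$
Since $i+j\le k$, the definition of $\rho$ gives $\min(\theta^i,2^j)\le\rho^k$. □

For a single zero residual we can also treat IRLSL as published, including its breakpoint step.

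THEOREM 5.4. *Assume that exactly one residual vanishes at $x^*$, that the other columns of $A$ span $\Re^n$, and that $\max(0,\mu_p)<\mu<1/2$. If $x^0\ne x^*$ is near $x^*$ and $U_0\ge V_0^2$, then* IRLSL *satisfies $F_{k+2}\le CF_k^{\min(p,3-p)}$.*

*Proof.* Here $\ell=1$ and $B>0$. Suppose $U\ge V^2$. By Lemma 4.1, the residual in $\mathcal Z$ has the breakpoint $\omega=\beta+o(1)$. All other positive breakpoints tend to infinity as $x\to x^*$. There are three cases.

If $\omega$ is accepted, the slope there is nonnegative, so $\psi(x+d)\ge\psi(x+\omega d)$. By (4.7), $V\le CU$. Hence $1-\tau_k\asymp\|u\|^\beta$ and $u^+=(1-\tau_k)u$. Thus $U^+\asymp U^p$ and $V^+\le C(V+U^2)$.

If the unit step is accepted, then $U\le CV$, $U^+\asymp U$, and $V^+\le CV^2$.

If the fallback step $\beta$ is used, then $V\le CU$ and $V^+\le C(V+U^2)$, and (4.4) gives $U^+\asymp U^\theta$.

In the last two cases the step is not a breakpoint, so it is not shortened. In all cases $U^+>(V^+)^2$. The proof of Theorem 5.1 now applies with $\min(p,\theta)$ in place of $\theta$. □

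The starting conditions of Theorems 5.2 and 5.4 hold on all but a vanishing fraction of a small ball about $x^*$.

## 6. Convergence with an exact line search.

We now turn to IRLSE. Comparing its step with the steps $1$ and $\beta$ gives
$$E^+\le C\min(U+E^2,\ V+E^\theta). \tag{6.1}$$
If $\ell=0$ or $\ell=n$, this already shows $F^+\le CF^\theta$. For the rest of the section we assume $0<\ell<n$.

The difficulty is that an exact step may reduce both parts of the error moderately and remove neither. We measure their balance by
$$z=\ln(U/V),\qquad w=z/L,$$
allowing infinite values. By (6.1),
$$E^+\le CE^{1+\min(|w|,\gamma)}. \tag{6.2}$$

According to (4.7), the objective along the search line is approximated by
$$\hat\varphi(\alpha)=\frac Up\,|1-\alpha/\beta|^p+\frac V2(1-\alpha)^2.$$
Let $\hat\alpha$ be its minimizer. For $U,V>0$ it lies in $(\beta,1)$. Put
$$\xi=\hat\alpha/\beta-1,\quad \zeta=1-\hat\alpha,\quad \hat U=U\xi^p,\quad \hat V=V\zeta^2,\quad t=\hat U/\hat V.$$
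Stationarity reads $U\xi^\beta=\beta V\zeta$, so $t=\beta\xi/\zeta$. Since $\beta\xi+\zeta=\gamma$, we obtain
$$\zeta=\frac{\gamma}{1+t},\qquad \xi=\frac{\gamma t}{\beta(1+t)},\qquad e^z=\beta^p\gamma^\gamma\,t^{-\beta}(1+t)^{-\gamma}. \tag{6.3}$$
The predicted new balance $G(z)=\ln t$ is therefore a decreasing bijection of $\Re$, and
$$1<-G'(z)=\Bigl(\beta+\frac{\gamma t}{1+t}\Bigr)^{-1}<\frac1\beta. \tag{6.4}$$

Thus $G$ is expanding everywhere and has a unique fixed point $z_*$. The corresponding step size $\alpha_*\in(p-1,1)$ is the solution of
$$\Bigl(\frac{\alpha_*}{p-1}-1\Bigr)^p=(1-\alpha_*)^2.$$
We say that a sequence *zigzags* if
$$\alpha_k\to\alpha_*\quad\text{and}\quad F_{k+1}/F_k\to(1-\alpha_*)^2.$$
For $p=3/2$ these limits are approximately $0.632$ and $0.135$.

LEMMA 6.1. *Near $x^*$ the exact step size is $\alpha=\hat\alpha+O(E^{\gamma/4})$. If in addition $|w|\le\gamma/(16q)$, then $U^+/\hat U$ and $V^+/\hat V$ are $1+O(E^{\gamma/8})$, and*
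$$z^+=G(z)+O(E^{\gamma/8}),\qquad \min(U^+,V^+)\ge cE^{1+2q|w|}.$$

*Proof.* On $[0,2]$, the function $\hat\varphi$ is strongly convex with modulus $cE$ and differs from $F(x+\alpha d)$ by $O(E^{1+\gamma/2})$. The two minimizers on this interval thus differ by $O(E^{\gamma/4})$. The true one is interior, hence global.

By (4.7), $U^+-\hat U$ and $V^+-\hat V$ are $O(E^{1+\gamma/4})$. By (6.3) and (6.4), $\xi,\zeta\ge ce^{-|z|/\beta}$. Also $U,V\ge Ee^{-|z|}/2$. Hence
$$\min(\hat U,\hat V)\ge cE^{1+2q|w|}\ge cE^{1+\gamma/8},$$
and the assertions follow. □

Let $\Lambda=-G'(z_*)>1$ and $\Delta=z-z_*$. Fix $\eta>0$, depending only on $p$, with
$$\eta\le\gamma/(16q),\qquad (1+3q\eta)^2\le\Lambda^{1/4}.$$
Later proofs may take $\eta$ smaller. Call a point *balanced* if $|w|<\eta$. By Lemma 6.1, (6.2), and (6.4), near $x^*$,
$$|w^+|\le2\eta/\beta\quad\text{at a balanced point},\qquad F^+\le F^{1+\eta/2}\quad\text{at any other point}. \tag{6.5}$$

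LEMMA 6.2. *There is a constant $K$ with the following property. If $x^k$ is balanced, is near $x^*$, and satisfies $|\Delta_k|\ge KE_k^{\gamma/8}$, then an unbalanced iterate appears within $C\ln(2+L_k/|\Delta_k|)$ steps. Until then $\Delta_j$ alternates in sign.*

*Proof.* By (6.4), $G$ exchanges the two sides of $z_*$ and does not decrease the distance to $z_*$. Also $-G'\ge\Lambda$ to the right of $z_*$. Hence $|G(G(z))-z_*|\ge\Lambda|z-z_*|$.

Since $E_j\le CE_k$ for $j\ge k$, Lemma 6.1 gives, while the iterates are balanced,
$$|\Delta_{j+1}|\ge|\Delta_j|-CE_k^{\gamma/8},\qquad |\Delta_{j+2}|\ge\Lambda|\Delta_j|-CE_k^{\gamma/8},\qquad L_{j+1}\le(1+3q\eta)L_j.$$
For large $K$, induction shows that the signs alternate and that $|\Delta_{k+2i}|\ge\Lambda^{i/2}|\Delta_k|$. Therefore
$$|\Delta_{k+2i}|/L_{k+2i}\ge\Lambda^{i/4}|\Delta_k|/L_k.$$
The left side is less than one at a balanced point, which bounds $i$. □

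Our first theorem on IRLSE holds for every $p$. It shows that slow convergence requires step sizes close to $\alpha_*$, and that zigzagging does occur.

THEOREM 6.3. *Let $1<p<2$ and $0<\ell<n$.*

(i) *An* IRLSE *sequence converging to $x^*$ either zigzags or satisfies $F_{k+1}\le F_k^{1+\eta/2}$ infinitely often.*

(ii) *For such a sequence and any $\varepsilon>0$, the number of $j<k$ with $|\alpha_j-\alpha_*|\ge\varepsilon$ is $O((\ln\ln(1/F_k))^2)$.*

(iii) *Every continuous path near $x^*$ on which $\Delta$ runs from $-3/2$ to $3/2$, staying between these values, contains a point whose sequence zigzags and has $|\Delta_k|\le1$ for all $k$.*

*Proof.* (i) If all late iterates are balanced, Lemma 6.2 forces $\Delta_k\to0$, and by Lemma 6.1 the sequence zigzags. Otherwise apply (6.5).

(ii) By (6.5), there are $O(\ln L_k)$ unbalanced iterates before $x^k$. For large $j$, Lemma 6.1 shows that $|\alpha_j-\alpha_*|\ge\varepsilon$ keeps $\Delta_j$ away from zero. By Lemma 6.2, each such $j$ is within $O(\ln L_k)$ steps of one of these unbalanced iterates or of $k$. The total is $O((\ln L_k)^2)$.

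(iii) The iteration map is continuous away from $x^*$, because $d$ is continuous and $\psi$ is strictly convex. Let $O_\pm$ consist of the points of the path for which there is a $k$ with
$$\pm(-1)^k\Delta_k>1\quad\text{and}\quad|\Delta_j|<2/\beta\ \text{ for all }j\le k.$$
These two sets are relatively open, and each contains an endpoint. They are disjoint because of the alternation in Lemma 6.2. Some point of the path therefore belongs to neither.

For any point of the path, a first index with $|\Delta_k|>1$ has $|\Delta_k|<2/\beta$, by (6.4) and Lemma 6.1. So the point just found has $|\Delta_k|\le1$ for all $k$, and it zigzags as in (i). □

To obtain Q-superlinear convergence, we must show that a sequence that leaves the balanced region cannot return. Outside that region the error terms of Lemma 4.1 may exceed $\hat U$ or $\hat V$, so $G$ no longer describes the step. We use instead the exact relation
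$$\nabla_u\psi(x^+)^Td_u+\nabla_v\psi(x^+)^Td_v=0, \tag{6.6}$$
which limits how much either part of the error can be reduced.

LEMMA 6.4. *Fix $\varepsilon>0$. If $-1+\varepsilon\le w\le-\varepsilon$, then*
$$\frac{\min(|w|,1-|w|)}{1+|w|}-o(1)\le w^+\le\frac{|w|}{1+|w|}+o(1). \tag{6.7}$$
*If $\varepsilon\le w\le\gamma-\varepsilon$, then*
$$\frac{\min(w/\beta,\gamma-w)}{1+w}-o(1)\le-w^+\le\frac{w}{\beta(1+w)}+o(1). \tag{6.8}$$

*Proof.* In the first case $V\asymp E$ and $U\asymp E^{1+|w|}$, so $V^2=o(U)$ and $U=o(V)$. Lemmas 4.1 and 6.1 give
$$\alpha=1+o(1),\qquad u^+=-\sigma u+o(\|u\|),\qquad e_v=O(V).$$
By (6.1), $E^+\asymp U^+\asymp U$. By (4.1), the first term of (6.6) is $(\sigma^\beta/\beta+o(1))U$, and the second is $d_v^Tv^++o(U)$. The component of $v^+$ along $d_v$ therefore has length $\asymp U/\|v\|$. Since $v^+=(\alpha-1)d_v+e_v$, the orthogonal component has length $O(V)$. Thus
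$$cU^2/V\le V^+\le C(U^2/V+V^2).$$
Taking logarithms and using $L^+=(1+|w|)L+O(1)$ proves (6.7).

In the second case $U\asymp E$ and $V\asymp E^{1+w}$, so $U^\theta=o(V)$ and $V=o(U)$. Now
$$\alpha=\beta+o(1),\qquad v^+=\gamma v+o(\|v\|),\qquad \|e_u\|\le C\|u\|^\theta,\qquad \|d_u\|\asymp\|u\|,$$
and $E^+\asymp V^+\asymp V$ by (6.1). Equations (4.1) and (6.6) give
$$\nabla h(u^+)^Td_u=(\gamma+o(1))V+o(\|u^+\|^\beta\|u\|). \tag{6.9}$$
By (4.2), $\|u^+\|^\beta\|u\|\ge cV$.

For the reverse inequality, suppose that $\|u^+\|\ge2\|e_u\|$. The vector $y=u^+-\beta e_u=(\alpha-\beta)d_u$ satisfies $\|y\|\le2\|u^+\|$ and $\nabla h(u^+)^Ty\ge U^+/2$. Hence
$$|\nabla h(u^+)^Td_u|\ge\tfrac14\|u^+\|^\beta\|d_u\|,$$
and (6.9) gives $\|u^+\|^\beta\|u\|\le CV$. If instead $\|u^+\|<2\|e_u\|$, then $U^+\le CU^\theta$. Raising the bounds on $\|u^+\|^\beta\|u\|$ to the power $q$, we conclude that
$$cV(V/U)^{1/\beta}\le U^+\le C\bigl(V(V/U)^{1/\beta}+U^\theta\bigr). \tag{6.10}$$
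Since $L^+=(1+w)L+O(1)$, this proves (6.8). □

THEOREM 6.5. *Let $4/3<p<2$ and $0<\ell<n$. There is a $\nu>0$, depending only on $p$, such that every* IRLSE *sequence converging to $x^*$ either zigzags or satisfies*
$$F_{k+1}\le F_k^{1+\nu}\quad\text{for all large }k. \tag{6.11}$$
*As $\epsilon\to0$, the starting points that zigzag occupy a fraction $O(\epsilon^c)$ of the volume of the level set $\{F\le\epsilon\}$.*

*Proof.* The condition $p>4/3$ says that $\gamma/(2\beta)<1$. Choose $w_-<1$ slightly larger than $\gamma/(2\beta)$, and then $w_+$ slightly larger than $w_-/(1+w_-)$. The number $w_+$ is close to $\gamma/p$, and $\beta(1+2w_-)>1$. We can therefore arrange that
$$w_+<\gamma,\qquad \frac{w_-}{1+w_-}<w_+,\qquad \frac{w_+}{\beta(1+w_+)}<w_-.$$
Take $\eta$ so small that
$$\sqrt\beta\,(1+\eta)<1,\qquad 2\eta<\min(1-w_-,\ \gamma-w_+,\ \beta w_-,\ \beta w_+).$$
By Lemma 6.4, near $x^*$ a step sends each of the two ranges
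$$-w_-\le w\le-\eta,\qquad \sqrt\beta\,\eta\le w\le w_+ \tag{6.12}$$
into the other. By (6.5), a sequence that passes from a balanced to an unbalanced point enters (6.12), and so it stays there.

Hence either all late iterates are balanced, in which case the sequence zigzags, or $|w_k|\ge\sqrt\beta\,\eta$ for all large $k$. In the latter case (6.2) gives (6.11) with $\nu=\sqrt\beta\,\eta/2$.

By Lemma 6.2, (6.11) holds for every balanced starting point near $x^*$ with $|\Delta|\ge KE^{\gamma/8}$. Every other point of $\{F\le\epsilon\}$ satisfies
$$|z-z_*|\le C\epsilon^{\gamma/8}\quad\text{or}\quad|z|\ge\eta\ln(1/\epsilon)-C.$$
The level set is contained in a set $\{E\le C\epsilon\}$ of comparable volume. In the variables $(U,V)$, volume has density proportional to $U^{\ell/p-1}V^{(n-\ell)/2-1}$. For a uniformly distributed point of $\{E\le C\epsilon\}$, the ratio $U/E$ therefore has a beta distribution that does not depend on $\epsilon$. Thus $z$ has a bounded density with exponential tails, and the volume bound follows. □

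Some lower bound on $p$ is necessary in Theorem 6.5.

THEOREM 6.6. *For each $1<p<5/4$ there is a problem with $n=3$ and an* IRLSE *sequence converging to $x^*$ for which*
$$0=\liminf F_{k+1}/F_k<\limsup F_{k+1}/F_k.$$

*Proof.* Take $p\psi=|x_1|^p+g(x_2)+g(x_3)$, with $g$ as in Theorem 5.3. Then
$$e_u=0,\qquad e_v=\kappa(v_1^2,v_2^2)+O(\|v\|^3),\qquad \kappa\ne0.$$
Call $v$ *admissible* if its polar angle is within $\pi/16$ of $\pi/8$ modulo $\pi/2$. For such $v$ we have $|v_1v_2(v_2-v_1)|\asymp\|v\|^3$, so the component of $e_v$ orthogonal to $d_v$ has length $\asymp V$.

Because $e_u=0$, the term $U^\theta$ is absent from (6.10). For $\varepsilon\le\omega\le1/2$, two steps thus send $w=-\omega$ to $-H(\omega)+o(1)$, where
$$H(\omega)=\frac{\omega}{\beta(1+2\omega)}>2\omega.$$
Choose $\omega_0<\omega_1<1/2$ with $H(\omega_0)=3/4$ and $H(\omega_1)>1$. Take $\eta$ with $2\eta/\beta<\min(\omega_0,1/3)$. We need two facts about single steps.

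(a) If $-\omega_1\le w\le1/3$, then $w^+\le1/3$, by (6.5) and Lemma 6.4. The lower bounds on $V^+$ in Lemma 6.1 and in the proof of Lemma 6.4 give $\|e_v\|=O(E^c\|v^+\|)$. Hence the line spanned by $v$ turns by $O(E^c)$.

(b) If $-\infty<w\le-2/3$ and $v$ is admissible, then $\alpha=1+o(1)$ and $U^+\asymp U$. By (6.1) and (6.6), the component of $v^+$ along $d_v$ is $O(U/\|v\|+V^2)=O(V^{7/6})$. The orthogonal component has length $\asymp V$. Hence the line spanned by $v$ turns by $\pi/2+O(E^c)$, and $z^+=(1-|w|)L+O(1)$.

Start with a segment of points near $x^*$ on which $v$ is fixed with angle $\pi/8$ and $\Delta$ runs through $[-3/2,3/2]$. Since $F$ decreases geometrically, the angular errors in (a) and (b) sum to $O(E_0^c)$. Admissibility therefore persists through any sequence of such steps.

Suppose that, on a closed subsegment $J$, the iterates at some time form a path as in Theorem 6.3(iii). One point of $J$ then remains balanced forever. The endpoints become unbalanced by Lemma 6.2, and since $H(\omega)>2\omega$, they eventually reach $w\le-\omega_1$. Let $j$ be the first subsequent time at which any point of $J$ does so. The intervening steps are all of type (a).

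By continuity, there is a subsegment on which $w_j$ runs through $[-\omega_1,-\omega_0]$. After two more steps of type (a), we have $w\le-2/3$ on this subsegment, with $|w|=3/4+o(1)$ at one end and $|w|=H(\omega_1)+o(1)$ at the other. By (b), $z_{j+3}$ is large and positive at the first end, and large and negative at the second. So on a smaller closed subsegment, the iterates $x^{j+3}$ again form a path as in Theorem 6.3(iii).

Repeat the construction and take a point common to the nested segments. Its sequence is unbalanced infinitely often and has $|\Delta_k|\le3/2$ infinitely often. The conclusion follows from (6.5) and Lemma 6.1. □

## 7. Conclusions.

Zero residuals at the solution of an $l_p$ problem do not prevent superlinear convergence along the ordinary Newton direction. For every $1<p<2$, one Armijo test with a suitable constant selects between the Newton step and the IRLS step and attains R-order at least $\rho$. This holds however many residuals vanish and however degenerate they are. It supports the view, reached experimentally in [10], that zero residuals are not in themselves the cause of slow convergence.

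The exact line search behaves less regularly than this simple rule, since it admits a linearly convergent zigzag whenever $0<\ell<n$. For $p>4/3$ the zigzag is the only alternative to Q-superlinear convergence of the objective values, and for $p<5/4$ it need not be. We have not settled the range $5/4\le p\le4/3$, and we have not proved that the zigzagging starting points form a null set.

All our rates are asymptotic and assume exact arithmetic. The constants are not uniform as $p\to1$, so the results are consistent with the advantage of multiplier information reported in [10] for $p$ close to one.
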